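\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newcommand{\He}{\mathrm{He}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}

\title{Oracle-Efficient Learning in Non-Episodic Factored MDPs: Minimax Regret in the Factored Span}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average-reward factored Markov decision processes (FMDPs) with $m$ state factors, at most $W$ values per factor and at most $L$ rows per table. Xu and Tewari gave an oracle-efficient algorithm whose regret is linear in the diameter. With a stronger oracle they obtained $\tilde O(Q\sqrt{WLT})$, where $Q$ is the sum of the factored spans. They left open whether the stronger oracle is needed, and what the right dependence on $Q$ and $W$ is. We give two algorithms that call only an FMDP planner and whose regret, up to a term that is only logarithmic in $T$, is
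\[
\tilde O\Big(\min\big\{Q\sqrt w,\ Q^{3/4}(mw)^{1/4},\ \sqrt{Qmw}\big\}\sqrt{LT}\Big),\qquad w=\min\{W,m\}.
\]
One of them needs no knowledge of any span. We prove a lower bound that matches all three regimes up to logarithmic factors. Its construction uses probabilistically checkable proofs.
\end{abstract}

\section{Introduction}

A factored MDP describes an exponentially large state space by a few small tables, and it can be learned with regret polynomial in the size of those tables \citep{osband}. Planning remains hard \citep{littman}. A learner is therefore called \emph{oracle-efficient} if it runs in polynomial time given a planner for known FMDPs.

\citet{xu} studied such learners in the non-episodic setting. With $l$ reward factors and diameter $D$, their algorithm DORL has regret $\tilde O(D(l+m\sqrt W)\sqrt{LT})$. The diameter of an easy FMDP can be infinite, so they introduced the \emph{factored span}, which measures how much one state factor can change the bias. In terms of the sum $Q$ of these spans they gave an upper bound $\tilde O(Q\sqrt{WLT})$ and a lower bound $\Omega(\sqrt{QLT})$. The algorithm behind this upper bound, FSRL, optimizes over models under a constraint on their bias, which a planner does not do. They asked for an efficient version, and for the gap of $\sqrt{QW}$ to be closed.

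Later work refined the diameter bound. \citet{talebi} replaced $D$ by local diameters and $W$ by support sizes, without oracle efficiency. \citet{rosenberg} extended DORL to unknown structure. Variance-aware bounds are known for episodic FMDPs \citep{tian,chen}, by algorithms that enumerate the states. For non-factored MDPs the optimal rate $\sqrt{sp(h)SAT}$ is attained by \citet{zhang}, \citet{boone} and \citet{zamir}. Tractable span-based methods clip or project the value function state by state, following \citet{fruit}, and a planner does not offer that operation. To our knowledge, both questions about the factored span have remained open.

Our contributions are the following. Write $w=\min\{W,m\}$ and
\[
\Psi(Q)=\min\big\{Q\sqrt w,\ Q^{3/4}(mw)^{1/4},\ \sqrt{Qmw}\big\}.
\]
\begin{enumerate}
\item We give an oracle-efficient algorithm, SORL (Stopping Optimism RL), with leading regret term $\tilde O(\Psi(Q)\sqrt{LT})$. It plans in the empirical model, with one extra action and a count-dependent discount. Given only a bound $H$ on the span, for example $H=D$, its regret is $\tilde O(\sqrt{H(mW+l)LT})$ for every $T$.
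\item We give an adaptive version, A-SORL, with the same leading term and no knowledge of spans or diameter.
\item We prove a matching lower bound. The minimax regret is linear in $Q$ up to $Q=m/w$, grows as $Q^{3/4}$ up to $Q=mw$, and grows as $\sqrt Q$ afterwards.
\end{enumerate}

\section{Preliminaries}

\subsection{Non-episodic MDP}
At step $t$ the learner sees $s_t\in\mathcal S$, plays $a_t\in\mathcal A$, receives $r_t\in[0,1]$ with mean $r(x_t)$, where $x_t=(s_t,a_t)$, and moves to $s_{t+1}\sim P(x_t)$. Both sets are finite. We write $pf$ for the mean of a function $f$ under a distribution $p$.

We assume that some number $\lambda^*$ and bias vector $h$ solve the optimality equation
\begin{equation}\label{eq:opt}
\lambda^*+h(s)=\max_a\{r(s,a)+P(s,a)h\},\qquad s\in\mathcal S.
\end{equation}
This holds in every weakly communicating MDP \citep{puterman}. We normalize $\min h=0$, so the span is $sp(h)=\max h$. It is at most $D$ \citep{bartlett}. The regret is $R_T=\sum_{t\le T}(\lambda^*-r_t)$.

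\subsection{Factored MDP}
We use the model of \citet{xu}. The set $\mathcal X=\mathcal S\times\mathcal A$ is a product, and $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$ with $|\mathcal S_i|\le W$ and $W\ge2$. There are known sets of coordinates $Z_1,\dots,Z_{m+l}$, called scopes. The restriction $x[Z_j]$, called a \emph{row} of table $j$, takes at most $L$ values. The first $m$ tables give the transitions:
\[
P(x)=P_1(x[Z_1])\otimes\dots\otimes P_m(x[Z_m]).
\]
The reward is a sum of $l\ge1$ observed components. The law of component $j>m$ depends only on $x[Z_j]$, and its mean is $R_j(x[Z_j])$. Each component lies in $[0,\beta/l]$ for a known $\beta\in[1,l]$. DORL is analyzed with $\beta=l$ and FSRL with $\beta=1$. The rates in terms of $\Psi$ quoted above are for $\beta=1$.

\begin{defn}[Factored span; \citealp{xu}]
Let $sp_i(h)$ be the largest value of $h(s)-h(s')$ over states that differ only in factor $i$, and let $Q(h)=\sum_i sp_i(h)$.
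\end{defn}
Clearly $sp_i(h)\le sp(h)\le Q(h)$.

\paragraph{Planner.} Given the tables of an FMDP for which \eqref{eq:opt} is solvable, the planner returns a stationary policy that attains the maximum in \eqref{eq:opt}. We only evaluate this policy at visited states. We never ask for a gain or a bias.

\paragraph{Empirical estimates.} Estimates are frozen during an episode. Let $N_j(x)$ be the number of visits to row $x[Z_j]$ before the episode, and $n_j(x)=\max\{1,N_j(x)\}$. Let $\hat P_i$ and $\hat R_j$ be the empirical rows. For an unvisited row we use a fixed point mass and $0$, respectively. Put $\hat P=\bigotimes_i\hat P_i$ and $\hat r=\sum_j\hat R_j$. We often omit the argument $x$.

For a failure probability $\rho$, put
\[
G=mW+l,\qquad \delta=\sqrt{L/T},\qquad \iota=\lceil32\log(2(m+l)LWT/\rho)\rceil .
\]
In upper bounds, $\tilde O$ hides only powers of $\iota$. In particular, it does not hide $\log|\mathcal S|$.

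\section{Oracle-efficient Algorithms}

The difficulty is to keep the optimistic value function bounded when we cannot modify it. We build both bounds into the model. The model charges a fee $\lambda$ per step and lets the agent stop at a fixed price, which bounds the value from below. It also terminates at a rate proportional to the statistical uncertainty. Little estimation error can accumulate before termination, which bounds the value from above. If the planner prefers to stop, the fee must exceed $\lambda^*$, and we lower it.

Optimism through fictitious transitions to a favorable state appears in \citet{szita} and \citet{tarbouriech}. The decreasing fee resembles the prevailing charge of \citet{weber}. Replacing a variance-based bonus by one of order $1/n$ is an idea of \citet{lee}.

\subsection{Extended FMDP}

\paragraph{Stopping problem.} Fix a scale $\bar H$, positive weights $c_1,\dots,c_{m+l}$, and a finite nonempty set $\U(x)$ of product distributions for each $x$. Define
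\[
\omega_j(x)=\delta+\frac{\iota}{\delta\,n_j(x)},\qquad
\kappa_j(x)=\frac{25\,c_j\,\omega_j(x)}{\bar H},\qquad
\gamma(x)=\prod_{j=1}^{m+l}\frac1{1+\kappa_j(x)} .
\]
The stopping problem with fee $\lambda$ has the value function
\begin{equation}\label{eq:stop}
V(s)=\max\Big\{-4\bar H,\ \max_{a,\ p\in\U(s,a)}\gamma(s,a)\big[\hat r(s,a)-\lambda+pV\big]\Big\}.
\end{equation}
The first option is called \emph{stop}. The right side is a monotone contraction in $V$. Hence $V$ is unique, and it does not decrease when $\lambda$ decreases. Both algorithms use $c_j=\sqrt\beta/l$ for $j>m$.

\paragraph{Parameters of SORL.} SORL is given bounds $H\ge\max\{1,sp(h)\}$ and $q_i\ge sp_i(h)$. Define
\begin{equation}\label{eq:Phi}
\Phi(q,H)=\min_{I_1,I_2,I_3}\Big\{\sqrt w\sum_{i\in I_1}q_i+\sqrt{wH|I_2|}+\sqrt m\,\|q_{I_3}\|_2\Big\},
\end{equation}
where the minimum is over partitions of $[m]$ into three possibly empty sets. For a minimizing partition, divide $\Phi$ into the shares
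\[
\phi_i=\sqrt w\,q_i\ \ (i\in I_1),\qquad
\phi_i=\sqrt{wH/|I_2|}\ \ (i\in I_2),\qquad
\phi_i=\frac{\sqrt m\,q_i^2}{\|q_{I_3}\|_2}\ \ (i\in I_3),
\]
with $0/0=0$. SORL uses
\[
\bar H=H,\qquad c_i=\phi_i+HW\delta\quad(i\le m),\qquad \U(x)=\{\hat P(x)\}.
\]
The analysis applies to any partition, with $\Phi$ replaced by its value. It suffices to search the $O(m^2)$ partitions in which $I_2,I_1,I_3$ are consecutive in decreasing order of $q_i$. Indeed, we may always place the largest entries in $I_2$. Given an optimal such partition, let $A=\|q_{I_3}\|_2$ and $B=\sum_{I_1}q_i$, and reassign the remaining entries to $I_1$ exactly when they exceed $A\sqrt{w/m}$. This adds at most $\sqrt mA+(\sqrt{mw}AB)^{1/2}\le2\Phi$.

\paragraph{Parameters of A-SORL.} A-SORL uses $\bar H=(T/L)^{1/4}$ and $c_i=1/m$ for $i\le m$. Letting a guess of the span grow with $T$ follows \citet{zamir}. Write $\chi(p,p')=\sum_y(p(y)-p'(y))^2/(p(y)+p'(y))$. The set $\U(x)$ consists of the products $p_1\otimes\dots\otimes p_m$ such that
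\begin{equation}\label{eq:U}
\max_i n_i\,\chi(p_i,\hat P_i)\le w\iota,\qquad \sum_i n_i\,\chi(p_i,\hat P_i)\le m\iota,
\end{equation}
and all entries of each $p_i$ are multiples of $2^{-\lceil\log_2(WT)\rceil}$. It contains a rounding of $\hat P$. It is in general too small to contain $P$, but it will contain a distribution that is optimistic for $h$.

\begin{claim}\label{claim}
For both algorithms, an optimal policy of \eqref{eq:stop} is obtained from one planner call on an FMDP that can be built in polynomial time. For SORL, this FMDP has one extra action bit, $O(m+l)$ extra state factors, and $O(LW\log(m+l))$ rows per table.
\end{claim}
The proof is in Appendix \ref{app:claim}.

\begin{algorithm}[h]
\caption{SORL and A-SORL}
\begin{algorithmic}
\State \textbf{Input:} the scopes, $\beta$, $T$, $\rho$; for SORL also $H$ and $q$.
\State $\lambda\gets1$; $t\gets1$.
\Repeat
\State Start an episode: freeze the counts $N_j$ and the estimates, and solve \eqref{eq:stop}.
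\While{$t\le T$ and no row's total count has reached $\max\{1,2N_j\}$}
\If{the current policy stops at $s_t$}
\State $\lambda\gets\lambda-\delta$; solve \eqref{eq:stop} again.
\Else
\State Let $(a_t,p_t)$ be its choice. Play $a_t$, record the outcome, and set $t\gets t+1$.
\EndIf
\EndWhile
\Until{$t>T$}
\end{algorithmic}
\end{algorithm}

There are at most $1+(m+l)L(1+\log_2T)$ episodes. If $\lambda\le0$ then $V\ge0$ and the policy never stops. So the planner is called $\tilde O((m+l)L+\sqrt{T/L})$ times.

\section{Upper bounds for SORL and A-SORL}

\begin{thm}[Regret of SORL]\label{thm:1}
Let $H\ge\max\{1,sp(h)\}$ and $q_i\ge sp_i(h)$ for all $i$. With probability at least $1-\rho$, SORL satisfies
\[
R_T=\tilde O\Big(\big(\Phi(q,H)+\sqrt\beta\big)\sqrt{LT}+HGL\Big).
\]
\end{thm}

\begin{thm}[Regret of A-SORL]\label{thm:2}
Let $H=\max\{1,sp(h)\}$ and $q_i=sp_i(h)$, none of which is known to the learner. With probability at least $1-\rho$, A-SORL satisfies
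\[
R_T=\tilde O\Big(\big(\Phi(q,H)+\sqrt\beta\big)\sqrt{LT}+(H^4+H^2G^5)L\Big).
\]
\end{thm}

Both are proved in Appendix \ref{app:main}. To compare with DORL, take $q_i=H$ and $I_2=[m]$, and use $R_T\le T$ and $\min\{T,HGL\}\le\sqrt{HGLT}$.

\begin{cor}
Given only $H\ge\max\{1,sp(h)\}$, SORL has regret $\tilde O(\sqrt{H(mW+l)LT})$ for every $T$, with probability at least $1-\rho$.
\end{cor}

With $H=D$, this replaces each of $D$, $m$ and $l$ in the bound of DORL by its square root. For a non-factored MDP, Theorem \ref{thm:1} gives $\tilde O(\sqrt{HSAT}+HS^2A)$, the worst-case bound of \citet{zamir}.

\section{Lower Bound and Factored Span}

\subsection{Three regimes}

\begin{prop}\label{prop}
If $1\le H\le Q$ and $\sum_iq_i\le Q$, then $\Phi(q,H)\le2\Psi(Q)$. If moreover $q_i\le Q/m$ for all $i$, then $\Phi(q,H)\le Q$.
\end{prop}
\begin{proof}
The choices $I_1=[m]$ and $I_2=[m]$ give $Q\sqrt w$ and $\sqrt{Qmw}$. Next let $u=\sqrt{Qw/m}$ and $I_2=\{i:q_i>u\}$, and let $I_3$ be its complement. Then $|I_2|\le Q/u$ and $\|q_{I_3}\|_2^2\le uQ$, so both terms are at most $Q^{3/4}(mw)^{1/4}$. For the last statement take $I_3=[m]$.
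\end{proof}

Thus the leading term is never of larger order than the bound of FSRL. When the spans are balanced, the factor $\sqrt W$ disappears.

\subsection{Matching lower bound}

\begin{thm}[Lower bound]\label{thm:3}
There is an absolute constant $C$ with the following property. Let $Q\ge1$, $2\le W\le L$ and $\Lambda=\log_2^C(2mLQ)$. Suppose that $m,L\ge\Lambda$ and $T\ge QmwL$. Then there are a graph structure with parameters at most $m,W,L$, a single known reward table and an initial state such that, for every algorithm, some FMDP with this structure and $Q(h)\le Q$ gives
\[
\E R_T\ge\Lambda^{-3}\,\Psi(Q)\sqrt{LT}.
\]
\end{thm}

Together with Proposition \ref{prop} and Theorem \ref{thm:2} for $\rho=1/T$, this determines the rate.

\begin{cor}
Under these conditions, for $\beta=1$ and $T\ge Q^8G^{10}L$, the minimax expected regret over FMDPs with $Q(h)\le Q$ is $\Psi(Q)\sqrt{LT}$ up to logarithmic factors.
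\end{cor}

The proof of Theorem \ref{thm:3} is in Appendix \ref{app:lower}. We describe the idea, ignoring logarithms. There are $k$ factors with unknown tables, each of span $Q/k$. The learner bets on which half of its alphabet a factor will fall in. In each block of $Q$ steps it places $k^2$ bets, each worth $Q/k$, and this forces regret $\sqrt{Qkw\,LT}$. A bet occupies $w$ bits of state, so at most $\min\{k,m/w\}$ bets fit in one step. This allows $k=\min\{Q,\sqrt{Qm/w},m\}$, which gives the three regimes.

If bets were stored plainly, each of their $w$ bits would have span $Q/k$, and the sum of spans would be too large. We store them in an error-correcting code and require the learner to \emph{prove} that it has won. The proof is checked locally, so the bits of a bet have total span about $Q/k$.

\section{Discussion}
An FMDP planner suffices for optimal regret in the factored span. The bound $Q\sqrt{WLT}$ is tight when $Q\le m/W$ and can be improved beyond that range.

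Some limits remain. The lower bound is for a worst-case graph, and particular graphs can be easier. We assume exact planning. General FMDPs are very expressive, and A-SORL uses this when it encodes a circuit in its extended model. SORL stays close to the original model, but needs bounds on the individual spans to reach $\Psi$. We do not know whether one algorithm can have both advantages. Finally, our bounds have additive terms that the bound stated for FSRL lacks, and we have not optimized the one in Theorem \ref{thm:2}.

\appendix

\section{Proof of Theorems \ref{thm:1} and \ref{thm:2}}\label{app:main}

We treat both algorithms together, with $q$ and $H$ as in the respective theorem. We may assume
\begin{equation}\label{eq:wlog}
8\Phi\delta\le1,\qquad\sqrt\beta\,\delta\le1,\qquad T\ge H\iota,\qquad\bar H\ge H.
\end{equation}
If one of these fails, then $R_T\le T=\sqrt{LT}/\delta$ already proves the theorem. In particular, $\bar H<H$ for A-SORL means $T<H^4L$.

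\paragraph{Notation.} Let $c_j^*$ be the weights that SORL would use for $(q,H)$, and $c_j$ the weights actually used. Put
\[
b(x)=\sum_jc_j^*\omega_j(x),\qquad \xi(x)=\sum_jc_j\omega_j(x),\qquad \mu=\max_j\frac{c_j^*}{c_j}\ge1 .
\]
Then $(\Phi+1)\delta\le b\le\mu\xi$. For $x=(s,a)$, put
\[
\Delta(x)=\lambda^*+h(s)-r(x)-P(x)h\ge0,\quad v_p(x)=p\,(h-h(s))^2,\quad \varepsilon^2(x)=\sum_{i\le m}\frac{W\iota}{n_i}.
\]

Let $\He(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. We use the standard facts that $\He^2$ is subadditive over products, that $\He^2\le\KL$ and $\He^2\le\chi\le2\He^2$, and that $\He^2\le\|p-p'\|_1\le2\He$. With $\|f\|_p=(pf^2)^{1/2}$, the Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{eq:hel}
|(p-p')f|\le\He(p,p')(\|f\|_p+\|f\|_{p'}),\qquad \|f\|_p\le\|f\|_{p'}+\He(p,p')\|f\|_\infty .
\end{equation}

Let $\E_t$ denote expectation given the history up to $x_t$. Suppose $Y_t$ is determined by the end of step $t$ and $|Y_t|\le1/\alpha$. Since $e^{-u}\le1-u+u^2$ on $[-1,1]$, the usual supermartingale argument gives, with probability at least $1-\rho/8$,
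\begin{equation}\label{eq:mart}
\sum_t(\E_tY_t-Y_t)\le\alpha\sum_t\E_tY_t^2+\iota/\alpha .
\end{equation}
We use this four times.

\paragraph{Regret decomposition.} By the definition of $\Delta$,
\begin{equation}\label{eq:dec}
R_T\le\sum_t\Delta(x_t)+\sum_t(r(x_t)-r_t)+\sum_t(P(x_t)h-h(s_{t+1}))+H.
\end{equation}
Let $u=H-h$ and $Y_t=u(s_{t+1})^2-u(s_t)^2$. Then
\[
\E_tY_t=v_P(x_t)+2u(s_t)\big(r(x_t)-\lambda^*+\Delta(x_t)\big)\ge v_P(x_t)-2H .
\]
Also $\E_tY_t^2\le4H^2v_P(x_t)$ and $\sum_tY_t\le H^2$. So \eqref{eq:mart} with $\alpha=1/(8H^2)$ gives
\begin{equation}\label{eq:var}
\sum_tv_P(x_t)\le4HT+18H^2\iota\le22HT.
\end{equation}
The conditional variance of $h(s_{t+1})$ is at most $v_P(x_t)$. By the Efron--Stein inequality it is also at most $\|q\|_2^2$. Since $\Phi\ge\min\{\sqrt H,\|q\|_2\}$, these variances sum to at most $22\Phi^2T$. Apply \eqref{eq:mart} to the two martingales in \eqref{eq:dec}, with $\alpha=T^{-1/2}$ and $\alpha=1/(H+\Phi\sqrt T)$. We obtain
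\begin{equation}\label{eq:dec2}
R_T\le\sum_t\Delta(x_t)+\tilde O\big((1+\Phi)\sqrt T+H\big).
\end{equation}

\paragraph{Confidence set.} The next three lemmas are proved in Appendices \ref{app:conf}, \ref{app:dev} and \ref{app:optimism}.

\begin{lem}\label{lem:conf}
With probability at least $1-3\rho/8$, in every episode and for every $x$:
\begin{enumerate}
\item[(a)] $n_i\He^2(\hat P_i,P_i)\le W\iota$ for all $i\le m$;
\item[(b)] $|\hat R_j-R_j|\le\sqrt{\beta R_j\iota/(ln_j)}+\beta\iota/(ln_j)$ for all $j>m$;
\item[(c)] the set $\U(x)$ defined for A-SORL contains $p^-$ and $p^+$ with $p^-h\le Ph\le p^+h$.
\end{enumerate}
\end{lem}

The lemma holds whichever algorithm collects the data. From now on we work on its event.

\begin{lem}\label{lem:dev}
Let $\eta=2\Phi\delta/H$. Then $|\hat r-r|\le2\xi$. Every product $p$ satisfying \eqref{eq:U}, including $\hat P$, has $\He(p,P)\le2\varepsilon$ and
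\[
|\hat r-r|+|(p-P)h|\le8b+\eta\min\{v_p,v_P\}.
\]
\end{lem}

\subsection{Regret caused by the fee}

\begin{lem}\label{lem:opt}
If $\lambda\le\lambda^*$, then $V\ge-3\bar H$. If $\lambda\ge\lambda^*-\delta$, then $V\le2\mu\bar H$.
\end{lem}

The policy stops only where $V=-4\bar H$. So the fee is lowered only when $\lambda>\lambda^*$, and $\lambda\ge\lambda^*-\delta$ holds throughout. Let $V_t$ be the value function in force when $a_t$ is played. Then
\[
f_t=V_t-h+5\bar H\quad\text{takes values in }[0,F],\qquad F=7\mu\bar H .
\]

\subsection{Regret caused by deviation}

Fix $t$ and drop it from the notation. We have $V(s)=\gamma y$, where $y=\hat r-\lambda+pV\ge-5\bar H$. Since $1-\gamma\le\sum_j\kappa_j=25\xi/\bar H$, it follows that $y-V(s)\ge-125\xi$. With $\bar f=f-f(s)$, Lemma \ref{lem:dev} gives
\begin{equation}\label{eq:gap}
\Delta\le\delta+125\xi+(\hat r-r)+(p-P)h+p\bar f\le9b+125\xi+\eta v_P+p\bar f .
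\end{equation}

We have no control of the factored spans of $f$, so we handle $p\bar f$ by a convex potential. Let $\varphi(u)=u+u^2/(2F)$ and $\theta=\varphi'(f(s))\in[1,2]$, and put
\[
Y_t=\varphi(f_t(s_{t+1}))-\varphi(f_t(s_t)).
\]
(Off the event of Lemma \ref{lem:conf}, set $Y_t=0$ whenever $f_t$ is not $[0,F]$-valued.) Then $|Y_t|\le2F$, $\E_tY_t=\theta P\bar f+P\bar f^2/(2F)$ and $\E_tY_t^2\le4P\bar f^2$. By \eqref{eq:hel},
\[
(p-P)\bar f\le4\varepsilon\|\bar f\|_P+4F\varepsilon^2\le\frac{P\bar f^2}{8F}+36F\varepsilon^2 .
\]
Therefore
\[
\theta\,p\bar f\le\E_tY_t-\frac{\E_tY_t^2}{16F}+72F\varepsilon^2 .
\]
Multiply \eqref{eq:gap} by $\theta$, use $\Delta\ge0$, and sum over $t$. By \eqref{eq:var}, and \eqref{eq:mart} with $\alpha=1/(16F)$,
\begin{equation}\label{eq:sum}
\sum_t\Delta(x_t)\le\sum_t(18b+250\xi+72F\varepsilon^2)(x_t)+88\Phi\delta T+16F\iota+\sum_tY_t .
\end{equation}

\subsection{Summing over episodes}

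Within an episode the fee only decreases, so $f_{t+1}\ge f_t$. Hence the $Y_t$ of one episode sum to at most $\varphi(F)=3F/2$, and $\sum_tY_t=\tilde O(F(m+l)L)$.

At the $N$th visit to a row, the doubling rule gives $n_j\ge N/2$. So $\sum_t1/n_j(x_t)\le2L(1+\log T)$, and
\[
\sum_t\omega_j(x_t)=\tilde O(\sqrt{LT}),\qquad\sum_t\varepsilon^2(x_t)=\tilde O(mWL).
\]
We have $\sum_jc_j^*=\Phi+\sqrt\beta+mHW\delta$, and $\sum_jc_j=1+\sqrt\beta$ for A-SORL. Thus \eqref{eq:dec2} and \eqref{eq:sum} give, with probability at least $1-7\rho/8$,
\[
R_T=\tilde O\big((\Phi+\sqrt\beta)\sqrt{LT}+\mu\bar HGL\big).
\]
For SORL, $\mu=1$ and $\bar H=H$, which proves Theorem \ref{thm:1}.

For A-SORL, $q_i\le H$ gives $\phi_i\le\sqrt mH$, so $\mu\le mH(\sqrt m+W)\le2HG^{3/2}$. Then
\[
\mu\bar HGL\le(\bar H^2+H^2G^5)L=\sqrt{LT}+H^2G^5L,
\]
which proves Theorem \ref{thm:2}.\qed

\section{Optimism (Proof of Lemma \ref{lem:opt})}\label{app:optimism}

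Put $\psi_\pm=h\pm2\eta h^2$. By \eqref{eq:wlog}, $4\eta H\le1$, so $0\le\psi_-\le H$ and $0\le\psi_+\le2H$. Fix $x=(s,a)$ and $p\in\U(x)$, and let $\theta=1\pm4\eta h(s)\in[0,2]$. Expanding the square gives
\[
\hat r-\lambda^*+p\psi_\pm-\psi_\pm(s)=(\hat r-r)+\theta(p-P)h+(\theta-1)(\lambda^*-r)-\theta\Delta\pm2\eta v_p .
\]
By Lemma \ref{lem:dev}, the first two terms on the right have total size at most $16b+2\eta v_p$. The third has size at most $8\Phi\delta\le8b$. Hence
\begin{align}
\hat r-\lambda^*+p\psi_-&\le\psi_-(s)+24b,\label{eq:super}\\
\hat r-\lambda^*+p\psi_+&\ge\psi_+(s)-24b\qquad\text{if }\Delta(x)=0.\label{eq:sub}
\end{align}
Let $\Sigma=\sum_j\kappa_j=25\xi/\bar H$, and note that $\gamma(1+\Sigma)\le1$.

\paragraph{Lower bound on $V$.} Let $\lambda\le\lambda^*$, and at each $s$ choose $a$ with $\Delta(s,a)=0$. For SORL take $U=\psi_+-3\bar H$ and $p=\hat P$, and use \eqref{eq:sub} with $b=\xi$. For A-SORL take $U=h-3\bar H$ and $p=p^+$, and use $|\hat r-r|\le2\xi$. In both cases $U\le-\bar H$ and
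\[
\hat r-\lambda+pU\ge U(s)-\bar H\Sigma\ge(1+\Sigma)U(s).
\]
Since $U(s)<0$, this gives $\gamma[\hat r-\lambda+pU]\ge U(s)$. By monotonicity of \eqref{eq:stop}, $V\ge U\ge-3\bar H$.

\paragraph{Upper bound on $V$.} Let $\lambda\ge\lambda^*-\delta$ and $U=\psi_-+\mu\bar H$. By \eqref{eq:super}, for every $a$ and $p\in\U(s,a)$,
\[
\hat r-\lambda+pU\le U(s)+25b\le U(s)+\mu\bar H\Sigma\le(1+\Sigma)U(s).
\]
Since $U>0$, the right side of \eqref{eq:stop} evaluated at $U$ is at most $U$. So $V\le U\le2\mu\bar H$.\qed

\section{Deviation bound (Proof of Lemma \ref{lem:dev})}\label{app:dev}

For nonnegative numbers $u_j$, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
2\Big(\iota\sum_ju_j\cdot\sum_j\frac{u_j}{n_j}\Big)^{1/2}\le\sum_ju_j\omega_j .
\end{equation}
By Lemma \ref{lem:conf}(b), Cauchy--Schwarz and $\sum_jR_j\le1$,
\[
|\hat r-r|\le\Big(\sum_{j>m}\frac{\beta\iota}{ln_j}\Big)^{1/2}+\sum_{j>m}\frac{\beta\iota}{ln_j}\le2\sum_{j>m}\frac{\sqrt\beta}{l}\omega_j\le2\xi .
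\]
The second inequality uses \eqref{eq:amgm} and $\sqrt\beta\delta\le1$.

By Lemma \ref{lem:conf}(c), $|(p-P)h|\le|(p-p')h|$ for some $p'\in\{p^-,p^+\}$. Let $a_i=\He(p_i,p_i')$. By \eqref{eq:U}, $n_ia_i^2\le4w\iota$ and $\sum_in_ia_i^2\le4m\iota$. Any product whose $i$th factor is one of $p_i,p_i',P_i$ is within $\varepsilon$ of $\hat P$ in $\He$. So any two such products are within $2\varepsilon$.

Starting from $p$, replace $p_i$ by $p_i'$ for $i\in I_1\cup I_3$, one factor at a time. Each replacement changes the mean of $h$ by at most $q_ia_i$. By Cauchy--Schwarz and \eqref{eq:amgm},
\[
\sum_{I_1}q_ia_i\le\sum_{I_1}\phi_i\omega_i,\qquad
\sum_{I_3}q_ia_i\le2\Big(m\iota\sum_{I_3}\frac{q_i^2}{n_i}\Big)^{1/2}\le\sum_{I_3}\phi_i\omega_i .
\]
Then replace all factors in $I_2$ at once. This moves the distribution by at most $A=2(w\iota\sum_{I_2}1/n_i)^{1/2}\le2\varepsilon$ in $\He$. Let $v=\min\{v_p,v_P\}$. By \eqref{eq:hel} applied to $h-h(s)$, the mean of $h$ changes by at most
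\[
2A(\sqrt v+2H\varepsilon)\le4\Big(\frac vH\,\iota\sum_{I_2}\phi_i\cdot\sum_{I_2}\frac{\phi_i}{n_i}\Big)^{1/2}+8H\varepsilon^2
\le\eta v+2\sum_{I_2}\phi_i\omega_i+8\sum_{i\le m}HW\delta\,\omega_i .
\]
Adding the bounds proves the lemma.\qed

\section{Confidence set (Proof of Lemma \ref{lem:conf})}\label{app:conf}

Draw in advance an independent i.i.d.\ sequence for each transition row, and reveal its next element at each visit. For $N$ samples, the method of types gives $\E\exp(N\KL(\hat P_i\|P_i))\le(N+1)^W$. By Markov's inequality and a union bound, with probability at least $1-\rho/8$,
\begin{equation}\label{eq:types}
N\KL(\hat P_i\|P_i)\le W\iota/16\qquad\text{for all rows and all }1\le N\le T.
\end{equation}
This gives (a). Bernstein's inequality and a union bound give (b) with probability at least $1-\rho/8$. Both are trivial for unvisited rows.

For (c) we use a one-dimensional fact. It combines the duality of \citet{honda} with the portfolio bound of \citet{cover}, in the manner of \citet{agrawal}.

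\begin{lem}\label{lem:kinf}
Let $\hat\nu$ be the empirical law of $N$ samples from a law $\nu$ on a finite set, and let $g$ be a fixed function. There is a law $p$, depending on $\hat\nu$, with $pg\ge\nu g$, $\KL(\hat\nu\|p)\le\KL(\hat\nu\|\nu)$ and $\E\exp(N\KL(\hat\nu\|p))\le N+1$.
\end{lem}
\begin{proof}
If $\nu g=\max g$, take $p=\hat\nu$. Otherwise let $u=(\max g-g)/(\max g-\nu g)$. Then $u\ge0$, $\nu u=1$, and we need $pu\le1$.

Let $\alpha\in[0,1]$ maximize $\hat\nu\log(1-\alpha+\alpha u)$. Put $p_0=\hat\nu/(1-\alpha+\alpha u)$ on the support of $\hat\nu$. The derivatives at $\alpha$ in the directions of $0$ and $1$ are nonpositive. This says that $p_0$ has mass at most $1$ and that $p_0u\le1$. Obtain $p$ by placing the missing mass at a zero of $u$. Writing $y_1,\dots,y_N$ for the samples,
\[
e^{N\KL(\hat\nu\|p)}\le\prod_k(1-\alpha+\alpha u(y_k))\le(N+1)\int_0^1\prod_k(1-z+zu(y_k))\,dz .
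\]
For the last step, expand the product and use
\[
\alpha^j(1-\alpha)^{N-j}\le\binom Nj^{-1}=(N+1)\int_0^1z^j(1-z)^{N-j}dz .
\]
The integral of the product has mean $1$. Finally, replace $p$ by $\nu$ if that gives a smaller divergence.
\end{proof}

Fix one row and one count $N_i\le T$ for each $i\le m$. We construct $p_1,\dots,p_m$ in order. Let $g_i(y)$ be the mean of $h$ when factor $i$ equals $y$, the earlier factors have laws $p_1,\dots,p_{i-1}$, and the later ones have their true laws. This function is independent of the samples of factor $i$.

Let $\tilde p_i$ be given by Lemma \ref{lem:kinf} for $g_i$, and put $K_i=N_i\KL(\hat P_i\|\tilde p_i)$. If $N_i=0$, take $\tilde p_i=P_i$ and $K_i=0$. Obtain $p_i$ by rounding $\tilde p_i$ down to the grid and moving the lost mass to a maximizer of $g_i$. Then $p_ig_i\ge P_ig_i$ for every $i$, and chaining these inequalities gives $(\bigotimes_ip_i)h\ge Ph$. Since $\|p_i-\tilde p_i\|_1\le2/T$, we also have
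\[
n_i\chi(p_i,\hat P_i)\le4K_i+16 .
\]

Successive conditioning gives $\E\exp(\sum_iK_i)\le(T+1)^m$. Repeat the construction for $-h$, and take a union bound over the $2L^m(T+1)^m$ choices of sign, rows and counts. With probability at least $1-\rho/8$, we always have $\sum_iK_i\le m\iota/8$. This gives the second constraint in \eqref{eq:U}. By \eqref{eq:types}, $K_i\le W\iota/16$, so $n_i\chi(p_i,\hat P_i)\le W\iota$. Together with the second constraint, this gives the first.\qed

\section{The extended FMDP (Proof of Claim \ref{claim})}\label{app:claim}

We stretch one step into several, as \citet{rosenberg} do. A clock counts the substeps and has an extra absorbing value $\dagger$. At $\dagger$, all factors move to fixed values and the reward is $0$.

For SORL, the action is read in the first substep. Stopping gives reward $-4\bar H$ and sets the clock to $\dagger$. Otherwise factor $i$ is drawn from $\hat P_i$. At the same time, each table $j$ raises a flag with probability $\kappa_j/(1+\kappa_j)$, and each reward table draws a bit with mean $\hat R_j$. All of these values are then held while a binary tree computes the OR of the flags in $O(\log(m+l))$ substeps. If a flag is up, the clock moves to $\dagger$. If none is, which has probability $\gamma(x)$, the reward bits minus $\lambda$ are paid and the clock restarts. The stated sizes follow.

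For A-SORL, the action also contains the binary digits of $p_1,\dots,p_m$. The first substep stores the current rows, these digits and some fair random bits. A polynomial-size circuit checks \eqref{eq:U} in rational arithmetic and samples the next state from $p$. An invalid $p$ is treated as a stop, regardless of the flags. Each gate is a state bit recomputed from its two inputs in every substep, and the clock waits for the depth of the circuit.

In both models every policy reaches a single absorbing state almost surely. So \eqref{eq:opt} has gain $0$, and its solution is the optimal total reward up to a constant. At the first substep this total reward solves \eqref{eq:stop}. An affine rescaling puts the rewards in $[0,1]$ without changing the maximizing actions.\qed

\section{Proof of Lower Bound}\label{app:lower}

Auxiliary notation in this appendix is local to it. ``Polylog'' means a fixed power of $\log_2(2mLQ)$ whose exponent does not depend on $C$.

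\subsection{Locally checkable bets}

We use two published results.
\begin{itemize}
\item There are binary codes of constant rate and constant relative distance with encoding circuits of linear size \citep{spielman}. By prepending the message, we may take them systematic.
\item Circuit evaluation has PCPs of proximity of quasilinear size with constantly many queries \citep{bss,dinur,mie}. Precisely, fix $\alpha>0$. For every Boolean circuit of size $S$, inputs included, there is a list of $M\le S\log^{O(1)}(2S)$ tests, where $M\ge2$ is a power of two. Each test reads $O(1)$ fixed positions of the input and of a proof string. For an accepted input, some proof passes all tests. For an input at relative distance at least $\alpha$ from all accepted inputs, every proof fails at least half of the tests.
\end{itemize}

\begin{lem}\label{lem:bet}
For every $d$ there are $n=O(d)$, a map $\hat u:\{0,1\}^n\to\{\pm1\}^d$, and $M\le d\log^{O(1)}(4d)$ tests with the following properties. Each test reads a symbol $y=(j,\sigma)\in[d]\times\{\pm1\}$ and $O(1)$ fixed bits of a commitment $c\in\{0,1\}^n$ and of a proof. If $f$ tests fail, call $(1-2f/M)_+$ the score.
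\begin{enumerate}
\item[(a)] The score is always at most $\mathbf 1\{\hat u_j(c)=\sigma\}$.
\item[(b)] For every $u\in\{\pm1\}^d$ there is $c$ with $\hat u(c)=u$ such that, for every $y$, some proof gives equality in (a).
\end{enumerate}
\end{lem}
\begin{proof}
Write $u$ and $y$ as $2d$-bit messages, with $y$ as an indicator vector, and encode them by a code $\mathcal C$ as above. Let $\hat u(c)$ be a vector $u$ with $\mathcal C(u)$ nearest to $c$. The pairs $(\mathcal C(u),\mathcal C(y))$ with $u_j=\sigma$ are recognized by a circuit of size $O(d)$. Apply its tests to $(c,\mathcal C(y))$, with $\alpha$ equal to a quarter of the relative distance of the code.

A positive score means that this input is at distance less than $\alpha$ from an accepted pair $(\mathcal C(u),\mathcal C(y'))$. Each half is then within the unique decoding radius, so $y'=y$ and $u=\hat u(c)$. This proves (a). For (b), take $c=\mathcal C(u)$.
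\end{proof}

\subsection{Construction}

Let $m'=m/\Lambda$. Choose, in this order, the largest powers of two such that
\begin{gather*}
L'\le L/\Lambda,\qquad d\le\min\{W/2,\,m',\,L/\Lambda\},\\
k\le\min\{Q,\sqrt{Qm'/d},\,m'\},\qquad g\le\min\{k,\,m'/d\}.
\end{gather*}
All are at least $1$, and $d\ge w/(2\Lambda)$. With $K=k^2$ we have
\begin{equation}\label{eq:par}
K/g\le2Q,\qquad k+gd\le2m',\qquad Qkd\ge\Psi(Q)^2/(4\Lambda^2).
\end{equation}

We first describe a machine whose registers are updated simultaneously once per \emph{tick}. A clock counts ticks modulo $\tau$, and one period is a \emph{block}. There are $k$ \emph{sources}, indexed by a group $a\in[k/g]$ and a lane $i\in[g]$. Three registers are redrawn uniformly at every tick: a pointer in $[k/g]$, a row $z\in[L']$, and a threshold $U\in\frac1M\mathbb Z\cap(K/2-8k,K/2+8k]$.

Each clock value $1,\dots,K/g$ starts a \emph{round}, which passes through the following pipeline. Trees advance one level per tick.
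\begin{enumerate}
\item The switch $e_a$ of the group named by the pointer is set to $1$ for one tick. Switches are otherwise $0$.
\item Source $(a,i)$ draws the symbol $(j,\sigma)$ with probability
\[
\frac{1+e_a\,\epsilon\,\sigma\,\theta_{a,i,z,j}}{2d}.
\]
The signs $\theta_{a,i,z,j}\in\{\pm1\}$ are the only unknowns. In the same transition, the action writes one commitment $c_i$ for each lane.
\item In each lane, a binary tree of multiplexers forwards the symbol of the chosen group. It is steered by delayed copies of the pointer. A shift register delays $c_i$ by the same number of ticks.
\item In each lane, $M$ bits record the tests of Lemma \ref{lem:bet}. The current action supplies the proof.
\item A binary tree of adders counts the failed tests of each lane, and the next register holds its score. A second tree adds the $g$ scores into a \emph{total}.
\item The total is deposited in a \emph{bank}, which saturates at $K$. Deposits occur only at the $K/g$ clock values at which rounds arrive.
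\end{enumerate}
The pipeline has depth $\nu_0=O(\log(2kM))$. Put $\tau=K/g+\nu_0+\lceil Q\rceil+2$. At the end of a block, a \emph{prize} bit is set to $\mathbf 1\{\text{bank}\ge U\}$ and the bank is emptied. The reward at every step is the current prize bit.

\paragraph{Realization as an FMDP.} A tick consists of $\nu$ steps, counted by a phase register. Every register other than a source is stored in bits. Apart from the phase, these registers are rewritten only in the last step of a tick. Random bits, commitment bits and test bits are written directly.

Every remaining register is a function of $O(1)$ registers. We compute it by a circuit of polylog size that first clips its arguments to their legal ranges. Each gate is a state bit, recomputed from its two inputs at every step. We choose $\nu$ to be a polylog power of two that exceeds all circuit depths by at least two. Then every complete tick is computed correctly, whatever the gates held at its start.

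A source is a single factor with $2d\le W$ values. It follows the displayed law in the last transition of a tick and is uniform in all other transitions. Its value is copied into bits in the first step of the next tick. So its scope contains only the phase, $e_a$ and $z$.

There are at most $(k+gd)\cdot\text{polylog}$ state factors, and each table has $O(\nu(L'+d))$ rows. For large $C$ these numbers are at most $m$ and $L$, and $\tau\le Q\Lambda$. Finally, set
\[
N=\lceil T/\tau\rceil,\qquad\epsilon^2=\frac{L'd}{24Nk}.
\]
The assumption on $T$ gives $T/\tau\ge kdL'$. Hence $N\le2T/\tau$ and $\epsilon\le1/(2k)$.

\subsection{Gain and factored span}

A block contains $K$ bets, one per round and lane. For a bet with commitment $c$ and symbol $(j,\sigma)$, let $X=\mathbf 1\{\hat u_j(c)=\sigma\}$. Given $\theta$, the past and the commitments, the bets of a round are independent, with
\begin{equation}\label{eq:win}
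\Pr(X=1)=\frac12+\frac{\epsilon}{2d}\sum_j\theta_{a,i,z,j}\,\hat u_j(c)\in\Big[\frac{1-\epsilon}2,\frac{1+\epsilon}2\Big].
\end{equation}
Let $S=\sum X-K/2$, summed over the block, and let $S^+=\mathrm{Bin}(K,\frac{1+\epsilon}2)-K/2$. Under every policy, $S$ lies stochastically between $-S^+$ and $S^+$.

Put $\zeta(u)=\mathrm{sign}(u)(|u|-8k)_+$. By Lemma \ref{lem:bet}(a), the probability of the prize is at most
\begin{equation}\label{eq:prize}
\frac12+\frac{\E[S-\zeta(S)]}{16k}\ \le\ \lambda^+:=\frac12+\frac{\E[S^+-\zeta(S^+)]}{16k}.
\end{equation}
By Lemma \ref{lem:bet}(b), a policy that knows $\theta$ attains $\lambda^+$.

From any state, after $3\tau\nu$ steps every reward is the prize of a correctly executed block. So the optimal value $V_\alpha$ for discount factor $\alpha$ satisfies $|V_\alpha-\lambda^+/(1-\alpha)|\le3\tau\nu$. Let $h$ be a limit point of this difference as $\alpha\uparrow1$. Passing to the limit in the discounted Bellman equation shows that $(\lambda^+,h)$ solves \eqref{eq:opt}. Thus $\lambda^*=\lambda^+$ and $sp(h)\le6\tau\nu$.

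\begin{lem}\label{lem:span}
For every $\theta$, $Q(h)\le\tau\cdot\mathrm{polylog}$.
\end{lem}
\begin{proof}
Attach each gate to the register that it helps compute, and the copied bits of a source to that source. Regard each commitment bit and each test bit as a register. Every register then has polylog many factors attached.

Call the following registers \emph{global}: the phase, the clock, the pointer and its copies, the row, the threshold, the total, the bank and the prize. There are $O(\nu_0)$ of them, and each attached factor has span at most $sp(h)$. Their contribution is at most $\tau\cdot\text{polylog}$.

Give every other register a weight:
\begin{itemize}
\item $g$ for a switch, and $1$ for a source or a multiplexer;
\item $2j/M$ for a commitment bit that will be read by $j$ tests;
\item $2j/M$ for a register that counts failures among $j$ tests, with $j=1$ for a test bit;
\item $j$ for a sum of $j$ scores.
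\end{itemize}
For fixed actions, replacing the content of such a register for one tick affects at most one deposit, and changes it by at most the weight. Since a test reads $O(1)$ commitment bits, the weights at each level of the pipeline sum to $O(k)$. All weights therefore sum to $O(k\nu_0)$.

Now take any two states that differ in one factor attached to a register of weight $\varpi$. Run both with the same actions, using the same random draws wherever their laws agree. In the first, possibly incomplete, tick the difference can corrupt this register and the circuit that reads it. There is at most one such circuit. It belongs to the next register in the tree, where an arbitrary value changes the deposit by at most $2\varpi$. So at most one deposit differs, and by at most $2\varpi$.

Saturating addition does not increase this difference, and the bank is then compared with a fresh threshold. Hence only one prize can differ, and it does so with probability at most $2\varpi/(16k)$. A policy started from either state can be imitated from the other by simulating this coupling. So $V_\alpha$, and hence $h$, differs between the two states by at most $\varpi\tau\nu/(8k)$. Summing over all factors proves the lemma.
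\end{proof}

\subsection{Regret}

Start at phase and clock $0$, with the switches, bank and prize equal to $0$. Draw $\theta$ uniformly. We use Assouad's method.

Fix a round in one of the first $N$ blocks. Let $\mathcal O$ list the groups, rows and switched-on symbols of all earlier rounds. Its law does not depend on the actions. Given $\mathcal O$, the rest of the learner's information is independent of $\theta$. The current group and row are uniform and independent of $\mathcal O$.

An earlier round uses a given pair $(a,z)$ with probability $g/(kL')$. So flipping one sign changes the law of $\mathcal O$ by a KL divergence of at most
\[
\frac{NK}{g}\cdot\frac g{kL'}\cdot\frac\epsilon d\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3Nk\epsilon^2}{L'd}=\frac18 .
\]
By convexity and Pinsker's inequality, $\E\big|\E[\theta_{a,i,z,j}\mid\mathcal O]\big|\le1/4$ for every index. Then \eqref{eq:win} gives $\E X\le1/2+\epsilon/8$, so $\E S\le K\epsilon/8$. In contrast, $\E S^+=K\epsilon/2$.

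It remains to control $\zeta$. It is odd and nondecreasing, so $\E\zeta(S)\ge-\E\zeta(S^+)$. The function $p\mapsto\E\zeta(\mathrm{Bin}(K,p)-K/2)$ vanishes at $1/2$. Its derivative is $K\,\E[\zeta(S'+1)-\zeta(S')]$, where $S'=\mathrm{Bin}(K-1,p)-K/2$. For $1/2\le p\le(1+\epsilon)/2$, this increment is at most $1$, and it vanishes unless $|S'-\E S'|\ge6k$. By Chebyshev's inequality, that event has probability at most $1/144$. Hence $\E\zeta(S^+)\le K\epsilon/288$.

By \eqref{eq:prize}, the probability of each prize falls short of $\lambda^*$ by at least
\[
\frac{K\epsilon}{16k}\Big(\frac12-\frac18-\frac1{144}\Big)\ge\frac{k\epsilon}{48}.
\]
The first block pays nothing, so the same shortfall holds there. Therefore, for some $\theta$,
\[
\E R_T\ge\frac{Tk\epsilon}{48}\ge c\sqrt{\tau kdL'T}\ge c'\Lambda^{-3/2}\,\Psi(Q)\sqrt{LT},
\]
with absolute constants $c,c'>0$. The last step uses $\tau\ge Q$, $L'\ge L/(2\Lambda)$ and \eqref{eq:par}.

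For large $C$, Lemma \ref{lem:span} gives $Q(h)\le Q\Lambda$. Divide the reward by $\Lambda$. Then $Q(h)\le Q$, and the expected regret is at least $c'\Lambda^{-5/2}\Psi(Q)\sqrt{LT}\ge\Lambda^{-3}\Psi(Q)\sqrt{LT}$. This proves Theorem \ref{thm:3}.\qed

\end{document}
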